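# Exchange Algorithms for ESP-Design: Exponential Locality Gaps Between A- and D-Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** ESP-design selects $k\ge m$ experiments in $\mathbb R^m$, without repetition, to minimize the $\ell$-th elementary symmetric polynomial of the covariance matrix. The orders $\ell=1$ and $\ell=m$ give A- and D-optimal design. We ask how bad a design can be when no exchange of at most $p$ experiments improves it. The worst ratio to the optimum is infinite exactly when $p\le m-\ell$. Above this threshold, intermediate orders behave like neither endpoint. For $p=m-\ell+1$ the ratio is polynomial in $m$ at both endpoints. In general it equals $\binom k\ell/\binom{k-m+\ell}{\ell}$ up to a factor $e^{O(\sqrt{m\log m})}$, which is $2^{m-o(m)}$ when $k=m=2\ell$. We give corresponding bounds for every larger $p$, and an asymptotic formula, uniform in $\ell$ and $p$, as $k/m\to\infty$. Our upper bounds rest on a coefficientwise form of the Marcus–Lopes inequality.

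## 1 Introduction

In linear experimental design we are given candidates $x_1,\dots,x_n\in\mathbb R^m$ and may run $k$ of them. With independent noise of unit variance, a set $S$ yields a least-squares estimate with covariance $M_S^{-1}$, where $M_S=\sum_{i\in S}x_ix_i^\top$. Mariet and Sra [11] proposed to score $S$ by the elementary symmetric polynomial (ESP) of order $\ell$ in the eigenvalues of $M_S^{-1}$. They proved guarantees for greedy removal and for a convex relaxation. Sharper rounding guarantees followed [13, 7].

The standard practical method is Fedorov exchange [6], which swaps experiments until no swap helps. It serves in [11] both as the baseline and as the way to improve the greedy design, and the two methods gave designs of similar quality there. No guarantee for exchange was given. We determine how good such a guarantee can be, even when many experiments may be swapped at once.

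The closest work treats single swaps at the two endpoints. Madan, Singh, Tantipongpipat and Xie [9] showed that local optima are nearly optimal for D-optimal design when $k\gg m$, and can be arbitrarily bad for A-optimal design. Lau and Zhou [8] proved D-efficiency $(k-m-1)/k$ without repetition, and obtained an A-optimal guarantee when the optimum is well conditioned.

Larger swaps have been studied for determinantal objectives. Anari and Vuong [1] derive guarantees from the mixing of random walks. Hadamard matrices give local optima that resist large swaps ([5]; see also [3, Appendix A]), with a gap that is polynomial in $m$ once the determinant is raised to the power $1/m$. We know of no earlier bound on exchange for $1<\ell<m$.

Since the criterion moves gradually from trace to determinant, one might expect the quality of local optima to lie between the two known cases. With the smallest useful exchange size for each order, it can be exponentially worse than both.

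**Contributions**

- For every budget, we show that a finite guarantee exists if and only if at least $m-\ell+1$ experiments may be swapped at once.
- We determine the guarantee at that threshold up to a factor $e^{O(\sqrt{m\log m})}$, and bound it on both sides for all larger exchanges (Theorem 3.2). It is governed by the factor in the greedy bound of [11], without the usual $\ell$-th root.
- For $k/m\to\infty$, we give a formula that describes the whole passage from exponential to bounded gaps (Theorem 3.3).
- We prove that the concavity of the ESP criterion holds coefficient by coefficient along matrix pencils (Theorem 3.4).

Our lower bounds exhibit bad local optima for badly conditioned design matrices. They do not assert that a random or greedy start reaches these optima.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $(x)_j=x(x-1)\cdots(x-j+1)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $X_T$ consists of the rows of $X$ indexed by $T$. Let $E_j(M)$ be the sum of the $j\times j$ principal minors of $M$, with $E_0=1$.

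Throughout, $1\le\ell\le m\le k$ and
$$c=m-\ell .$$
For an $m\times m$ matrix $M\succ0$, define
$$\Phi(M)=E_\ell(M^{-1})^{-1/\ell}=\Big(\frac{\det M}{E_c(M)}\Big)^{1/\ell},$$
and set $\Phi=0$ on singular positive semidefinite matrices. The function $\Phi$ is monotone in the Löwner order. We abbreviate $\Phi(S)=\Phi(M_S)$; the objective of [11] is $-\log\Phi(S)$.

If $X$ has rows $x_i^\top$ and $V(T)=\det(X_TX_T^\top)$, with $V(\emptyset)=1$, the Cauchy–Binet formula gives
$$E_j\Big(\sum_i z_ix_ix_i^\top\Big)=\sum_{|T|=j}V(T)\prod_{i\in T}z_i. \tag{2.1}$$

We use three published results. The first extends a bound of Avron and Boutsidis [2].

**Proposition 2.1** ([11, Theorem 4.3]). *If $M_{S_0}\succ0$ and $|S_0|=n_0\ge k$, greedy removal returns a $k$-subset $S\subseteq S_0$ with*
$$\Phi(S_0)^\ell\le\Phi(S)^\ell\prod_{j=1}^\ell\frac{n_0-m+j}{k-m+j}.$$

A probability measure $\nu$ on subsets of a finite set is *strongly Rayleigh* if $\sum_T\nu(T)\prod_{i\in T}z_i$ has no zero with all $\operatorname{Im}z_i>0$.

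**Proposition 2.2** ([4, Theorems 4.19 and 4.20]). *Let $\nu$ be strongly Rayleigh.*

1. *Averaging $\nu$ over all permutations of a subset of the ground set preserves this property. So does conditioning on avoiding a given subset, if that event has positive probability.*
2. *If the sizes $j-1$ and $j$ both have positive probability, then $\nu(\cdot\mid |T|=j)$ stochastically dominates $\nu(\cdot\mid |T|=j-1)$ with respect to inclusion.*

**Proposition 2.3** ([15, Theorem 4.6.1]). *There is an absolute constant $K_0$ such that, with probability at least $1-2e^{-s^2}$, all $\ell$ singular values of an $N\times\ell$ matrix of independent uniform signs lie within $K_0(\sqrt\ell+s)$ of $\sqrt N$.*

## 3 Exchange for ESP-design

### 3.1 Problem formulation

A *design* is a $k$-subset of $[n]$. Smaller sets need not be considered, because $\Phi$ is monotone.

**Definition 3.1.** Let $1\le p\le k$. A design $S$ with $M_S\succ0$ is a *$p$-local optimum* if $\Phi(S')\le\Phi(S)$ for every design $S'$ with $|S'\setminus S|\le p$. The *locality gap* is
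$$\gamma_p=\gamma_p(m,\ell,k)=\sup\frac{\Phi(S^*)}{\Phi(S)},$$
where the supremum is over all design matrices, all $p$-local optima $S$ and all designs $S^*$.

Thus $\gamma_p\ge1$, and $\gamma_p$ is nonincreasing in $p$. It is the worst-case ratio of exchange from an arbitrary nonsingular start. Define
$$R=\frac{\binom k\ell}{\binom{k-c}\ell}=\prod_{j=1}^\ell\frac{k+c-m+j}{k-m+j},$$
which is the factor of Proposition 2.1 for removing $c$ experiments. When $p>c$, we write
$$q=p-c,\qquad \tau=p/q .$$

**Theorem 3.2.** *Let $1\le\ell\le m\le k$ and $1\le p\le k$.*

1. *If $p\le c$, then $\gamma_p=\infty$.*
2. *If $p>c$, then with $\omega=3\sqrt{m\log(em)}$,*
$$\frac{(Re^{-\omega})^{1/q}}{2m+1}\ \le\ \gamma_p\ \le\ 3(m+1)^2R^{1/q}.$$

We have $R\le m$ for $\ell=1$, and $R=1$ for $\ell=m$. In between, $R$ can be as large as $\binom m{\lfloor m/2\rfloor}$. For large budgets we obtain a finer result.

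**Theorem 3.3.** *There is an absolute constant $K$ with the following property. If $k\ge Km$ and $c<p\le k$, then*
$$\gamma_p=\frac k\ell\left[\exp\Big((1+\varepsilon)\,\frac\ell k\cdot\frac p{p-c}\Big)-1\right]\quad\text{for some }\ |\varepsilon|\le K\,(m/k)^{1/3}.$$

All our lower bounds hold with $n=2k$ candidates. The upper bounds also hold when repetitions are allowed, since each candidate can be copied $k$ times.

### 3.2 A coefficientwise inequality

The function $\Phi$ is concave by the Marcus–Lopes inequality [10]; see also [12, 14] and [11, Corollary 3.4]. Concavity controls fractional mixtures of two designs. To control mixtures that contain only a few new experiments, we need the individual coefficients of the pencil. For polynomials $P$ and $Q$, write $P\unrhd Q$ if $P-Q$ has nonnegative coefficients.

**Theorem 3.4.** *For $m\times m$ matrices $M,N\succ0$, as polynomials in $a$ and $b$,*
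$$\det(aM+bN)\ \unrhd\ E_c(aM+bN)\,\big(a\Phi(M)+b\Phi(N)\big)^\ell .$$

Setting $a=b=1$ recovers concavity. The ingredients of the proof are classical, but we have not found the statement in the literature. We apply it in the following form.

**Corollary 3.5.** *Let $M,N\succ0$. Let $\Lambda$ be a linear functional on polynomials in $a,b$ of degree at most $m$. Suppose that the numbers $\lambda(i,j)=\Lambda(a^ib^j)$ are nonnegative, and not all zero on $i+j=c$. If*
$$\Lambda\det(aM+bN)\le\rho\,\Phi(M)^\ell\,\Lambda E_c(aM+bN),$$
*then there are $c_0+c_1=c$ with $\lambda(c_0,c_1)>0$ and*
$$\sum_{j=0}^\ell\binom\ell j\Big(\frac{\Phi(N)}{\Phi(M)}\Big)^j\,\frac{\lambda(c_0+\ell-j,\,c_1+j)}{\lambda(c_0,c_1)}\le\rho .$$

Both results are proved in Appendix A.

## 4 Constructions and analysis

### 4.1 Bad local optima

We split $\mathbb R^m=\mathbb R^\ell\oplus\mathbb R^c$ and scale up the second block. The criterion then measures volume in the first block and treats the second as a nuisance parameter. Separation of scales also drives the A-optimal example of [9], and our frames with uniformly small minors play the part of the Hadamard matrices in [5].

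Let $u_1,\dots,u_k\in\mathbb R^\ell$ be nonzero, with $\sum_iu_iu_i^\top=I_\ell$, and let $g>0$. Choose the following vectors.

- Take $\alpha_1,\dots,\alpha_k\in\mathbb R^c$ with $\sum_i\alpha_i\alpha_i^\top=I_c$ and $\sum_iu_i\alpha_i^\top=0$. These exist because $k\ge m$.
- Take $v_1,\dots,v_{k-c}\in\mathbb R^\ell$ with $\sum_jv_jv_j^\top=gI_\ell$ and $\|v_j\|^2=g\ell/(k-c)$. These exist by the Schur–Horn theorem. Set $v_j=0$ for $k-c<j\le k$.
- Take $\beta_j=(1,j,\dots,j^{c-1})\in\mathbb R^c$. Any $c$ of these are linearly independent.

For a large parameter $t$, the $2k$ candidates are
$$x_i=(u_i,\ t\alpha_i),\qquad y_j=(v_j,\ t^{j+1}\beta_j),\qquad i,j\in[k]. \tag{4.1}$$
Let $S$ consist of the $x_i$ and $S^*$ of the $y_j$. For $D\subseteq[k]$, write $W_D=\sum_{i\in D}u_iu_i^\top$.

**Lemma 4.1.** *Suppose that*
$$\det\Big(I_\ell-W_D+\sum_{j=1}^{|D|-c}w_jw_j^\top\Big)<1 \tag{4.2}$$
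*whenever $c<|D|\le p$ and all $\|w_j\|^2\le g\ell/(k-c)$. Then $S$ is a strict $p$-local optimum for all large $t$, and $\liminf_{t\to\infty}\Phi(S^*)/\Phi(S)\ge g$. In particular, $\gamma_p\ge g$.*

The proof is in Appendix B. It shows that the $c$ largest new experiments in any exchange are spent on the nuisance parameter. For $p\le c$, the hypothesis is empty and $g$ is arbitrary, which proves Theorem 3.2(1).

The lemma also explains the exponential gap. Deleting $c$ old experiments can divide the determinant by about $R$. The $q$ useful new experiments stretch only $q$ directions, each by a factor of about $g$. The design therefore stays locally optimal until $g^q$ is about $R$. Replacing the whole design would stretch all $\ell$ directions.

To realize the loss $R$, every deletion must be about as harmful as the average one.

**Lemma 4.2.** *The vectors $u_i$ can be chosen so that $\det(I_\ell-W_D)\le e^\omega/R$ for every $D$ of size $c$.*

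This is also proved in Appendix B.

### 4.2 Matching upper bounds

Let $p>c$. For an integer $h\ge m$, put
$$G_h(x)=\sum_{j=0}^\ell\binom\ell j\frac{(q)_j}{(h-c)_j}\,x^j,\qquad \rho_h=\prod_{j=1}^\ell\frac{h+p-m+j}{h-m+j}=\frac{\binom{h+q}\ell}{\binom{h-c}\ell}.$$
Here $G_h$ measures the gain from the added experiments, and $\rho_h$ the cost of the removed ones.

**Lemma 4.3.** *Let $S$ be a $p$-local optimum, and let $S^*$ be a design with $g=\Phi(S^*)/\Phi(S)>1$. Put $r=|S^*\setminus S|$.*

1. *For every integer $h\ge\max(r,m)$, we have $G_h(g-1)\le\rho_k$.*
2. *If $r\ge m+p$, then $G_{r-p}(g)\le\rho_{r-p}$.*

For the first bound we add random experiments of $S^*$ and then remove greedily. For the second we swap at random within the symmetric difference, and use Proposition 2.2 to handle the experiments that the two designs share. The proofs are in Appendix C. Appendices D and E deduce Theorems 3.2 and 3.3.

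## 5 Further implications

**Saturated designs.** For $k=m\ge2$, Theorem 3.2 gives
$$\log\gamma_{m-\ell+1}=\log\binom m\ell+O\big(\sqrt{m\log m}\big).$$
At $\ell=m/2$, a design may be worse than the optimum by a factor $2^{m-o(m)}$, although no exchange of $m/2+1$ experiments improves it. At this order, $\gamma_{m/2+q}$ is polynomial in $m$ if and only if $q=\Omega(m/\log m)$.

**Larger budgets.** Suppose that $k/m\to\infty$. Theorem 3.3 shows that $\gamma_{c+1}\sim c+1$ if and only if $k/(\ell(c+1))\to\infty$. At both endpoints this condition is automatic. At $\ell=m/2$ it requires $k\gg m^2$, and in general
$$\gamma_{m/2+1}=\frac{2k}m\Big[\exp\Big((1+o(1))\frac{m^2}{4k}\Big)-1\Big].$$
For fixed $m$, $\ell$ and $p>c$, the gap tends to $p/(p-m+\ell)$ as $k\to\infty$.

**Greedy removal against exchange.** Our instances have $n=2k$. By Proposition 2.1, greedy removal from the full pool has ratio at most $1+k/(k-m+1)$ on them. This is at most $m+1$, and at most $3$ when $k\ge2m$. The similar performance of the two methods in [11] therefore has no worst-case counterpart for any $\ell<m$. For $k=m=2\ell$, the separation is still exponential with swaps of size $m-\ell+1$.

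## 6 Conclusion and future work

Exchange algorithms for ESP-design have a finite guarantee exactly when they can swap more than $m-\ell$ experiments. Just above that threshold, the guarantee is polynomial for A- and D-optimal design but can be exponential in between.

Three questions remain open. Our bounds leave a polynomial factor when $k=O(m)$ and $q$ is large, and the exact gap in that range is unknown. We do not know how large the gap can be for well-conditioned optima; Lau and Zhou [8] give a bound for $\ell=1$. Finally, we do not know whether exchange from a uniformly random start can be trapped as badly as in the worst case.

## A The coefficientwise inequality

### A.1 Proof of Theorem 3.4

By homogeneity, it suffices to take $a=1$ and $b=s$. Let $P_j(s)=E_j(M+sN)$. This polynomial has degree $j$, constant term $E_j(M)$ and leading coefficient $E_j(N)$.

Fix $s$ with $\operatorname{Im}s>0$. If $\operatorname{Im}z\ge0$, the matrix $zI_m+M+sN$ has positive definite imaginary part, so it is invertible. Hence all zeros of
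$$z\mapsto\det(zI_m+M+sN)=\sum_iP_i(s)z^{m-i}$$
lie in the open lower half-plane.

For $1\le j\le m$, let $f$ be the $(m-j)$-th derivative of this polynomial in $z$. By the Gauss–Lucas theorem, its zeros $z_1,\dots,z_j$ also lie in the open lower half-plane. Thus $P_j(s)\ne0$, and
$$(m-j+1)\frac{P_{j-1}(s)}{P_j(s)}=\frac{f'(0)}{f(0)}=-\sum_i\frac1{z_i}$$
has negative imaginary part.

It follows that $P_j/P_{j-1}$ maps the upper half-plane into itself. It also follows that each $P_j$ has only real zeros. These zeros are negative, because $P_j>0$ on $[0,\infty)$.

A real rational function that preserves the upper half-plane has only real, simple poles, and its residues are negative. Therefore
$$\frac{P_j(s)}{P_{j-1}(s)}=\frac{E_j(M)}{E_{j-1}(M)}+s\,\frac{E_j(N)}{E_{j-1}(N)}+\sum_i\frac{\kappa_is}{1+\xi_is},$$
where $\kappa_i,\xi_i>0$ and each $-1/\xi_i$ is a zero of $P_{j-1}$. Each polynomial $P_{j-1}(s)/(1+\xi_is)$ has nonnegative coefficients.

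Multiplying by $P_{j-1}$ and iterating over $j=c+1,\dots,m$ gives
$$P_m(s)\unrhd P_c(s)\prod_{j=c+1}^m\Big(\frac{E_j(M)}{E_{j-1}(M)}+s\,\frac{E_j(N)}{E_{j-1}(N)}\Big).$$
The coefficient of $s^i$ in the product is a sum of $\binom\ell i$ positive terms, whose geometric mean is $\Phi(M)^{\ell-i}\Phi(N)^i$. The AM–GM inequality completes the proof. ∎

### A.2 Proof of Corollary 3.5

The zeros of $P_c$ are negative, so all coefficients of $E_c(aM+bN)$ are positive. Suppose that the conclusion fails. Then
$$\Lambda\Big(a^{c_0}b^{c_1}\big(a\Phi(M)+b\Phi(N)\big)^\ell\Big)\ge\rho\,\Phi(M)^\ell\lambda(c_0,c_1)$$
for all $c_0+c_1=c$, with strict inequality whenever $\lambda(c_0,c_1)>0$. Sum these inequalities with the coefficients of $E_c(aM+bN)$ as weights. By Theorem 3.4, the result contradicts the hypothesis. ∎

## B Bad local optima

### B.1 Proof of Lemma 4.1

In this proof, only $t$ varies. If $c=0$, the second block is absent and the corresponding steps are omitted.

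**The two designs.** We have $M_S=I_\ell\oplus t^2I_c$, so $\Phi(S)\to1$.

To bound $M_{S^*}$, apply $(x+y)^2\ge(1-1/t)x^2-ty^2$ to the first $k-c$ experiments. The last $c$ vectors $\beta_j$ form a basis. Hence, for $(\theta,\zeta)\in\mathbb R^\ell\oplus\mathbb R^c$,
$$\sum_{j=1}^k\big(v_j^\top\theta+t^{j+1}\beta_j^\top\zeta\big)^2\ge(1-1/t)g\|\theta\|^2+\Big(\Omega\big(t^{2(k-c)+4}\big)-O\big(t^{2(k-c)+3}\big)\Big)\|\zeta\|^2.$$
So $M_{S^*}\succeq(1-1/t)gI_\ell\oplus tI_c$ for large $t$, and $\liminf\Phi(S^*)\ge g$.

**The neighbors of $S$.** Let $M\succ0$ have lower right $c\times c$ block $M_{22}$. For any $Z\in\mathbb R^{\ell\times c}$, put $L=[\,I_\ell\ \ {-Z}\,]$. Then
$$\Phi(M)^\ell\le\frac{\det M}{\det M_{22}}\le\det(LML^\top). \tag{B.1}$$
The first inequality holds because $\det M_{22}$ is a term of $E_c(M)$. The second is Fischer's inequality, applied after the congruence by $\begin{pmatrix}I_\ell&-Z\\0&I_c\end{pmatrix}$. The outer inequality is trivial for singular $M\succeq0$.

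Let $S'$ be obtained from $S$ by deleting $\{x_i:i\in D\}$ and adding $\{y_j:j\in J\}$, where $1\le|D|=|J|\le p$. Let $J_0$ consist of the $\min(c,|J|)$ largest indices in $J$, and let $j_0=\min J_0$.

The vectors $\beta_j$ with $j\in J_0$ are independent. So there is a matrix $Z$ of norm $O(t^{-j_0-1})$ with $Z(t^{j+1}\beta_j)=v_j$ for all $j\in J_0$. For this $Z$,
$$Ly_j=0\ \ (j\in J_0),\qquad Ly_j=v_j+O(1/t)\ \ (j\in J\setminus J_0),\qquad Lx_i=u_i+O(1/t).$$
By (B.1),
$$\limsup_{t\to\infty}\Phi(S')^\ell\le\det\Big(I_\ell-W_D+\sum_{j\in J\setminus J_0}v_jv_j^\top\Big).$$

If $|D|>c$, the right side is less than $1$ by (4.2). If $|D|\le c$, the sum is empty, and the right side is less than $1$ because $0\preceq W_D\preceq I_\ell$ and $W_D\neq0$. There are finitely many neighbors, so $S$ is a strict $p$-local optimum for large $t$. ∎

### B.2 Proof of Lemma 4.2

Let $\Xi$ be a $k\times\ell$ standard Gaussian matrix, and let the $u_i^\top$ be the rows of $U=\Xi(\Xi^\top\Xi)^{-1/2}$. Almost surely no row is zero.

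We use two standard facts. The matrix $U$ is independent of $\Xi^\top\Xi$. The Gram determinant of an $N\times\ell$ standard Gaussian matrix is a product of independent $\chi^2$ variables with $N,N-1,\dots,N-\ell+1$ degrees of freedom.

For $|D|=c$ and $T=[k]\setminus D$, we have $\det(\Xi_T^\top\Xi_T)=\det(I_\ell-W_D)\det(\Xi^\top\Xi)$. For every integer $s\ge1$, it follows that
$$\mathbb E\det(I_\ell-W_D)^s=\prod_{i=0}^{\ell-1}\prod_{j=0}^{s-1}\frac{k-c-i+2j}{k-i+2j}\le R^{-s}e^{s(s-1)\Sigma},\qquad\Sigma=\sum_{j=1}^\ell\frac1{k-m+j}.$$

There are at most $e^k$ sets $D$. Summing the moments over them shows that some realization satisfies
$$\max_{|D|=c}\det(I_\ell-W_D)\le R^{-1}\exp\big(k/s+(s-1)\Sigma\big).$$
With $s=\lceil\sqrt{k/\Sigma}\,\rceil$, the exponent is at most $2\sqrt{k\Sigma}$.

If $k\le2m$, then $k\Sigma\le2m\log(em)$. If $k>2m$, then $k\Sigma\le km/(k-m)\le2m$. In both cases $2\sqrt{k\Sigma}\le\omega$. ∎

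## C Averaging over exchanges

We prove Lemma 4.3. Put $M=M_S$, $C=S\cap S^*$, $A=S\setminus S^*$ and $B=S^*\setminus S$. Then $|A|=|B|=r$, and $r>p$ because $g>1$.

### C.1 The first bound

Pad $B$ with zero vectors to a set of size $h$, and let $J$ be a uniform $p$-subset of the padded set. Apply Proposition 2.1 to $S\cup J$, after discarding the padding. The resulting design differs from $S$ in at most $p$ experiments. Local optimality therefore gives
$$\det M_{S\cup J}\le\rho_k\,\Phi(M)^\ell E_c(M_{S\cup J}). \tag{C.1}$$

For $i+j\le m$, let
$$\lambda(i,j)=\frac{(h-p)_i(p)_j}{(h)_{i+j}}.$$
This is the probability that $i$ given elements lie outside $J$ and $j$ other given elements lie in $J$. The associated functional satisfies $\Lambda((a+b)^ib^j)=(p)_j/(h)_j$.

Put $N=M+M_B$, so that $aM+bN=(a+b)M+bM_B$. By (2.1),
$$\mathbb E\,E_j(M_{S\cup J})=\Lambda E_j(aM+bN)\qquad(0\le j\le m).$$
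Averaging (C.1) thus gives the hypothesis of Corollary 3.5, with $\rho=\rho_k$.

Since $N\succeq M_{S^*}$, we have $\Phi(N)/\Phi(M)\ge g$. The corollary yields $\mathbb E\,g^H\le\rho_k$, where $H$ counts how many of $\ell$ marked elements lie in a uniform $(p-c_1)$-subset of an $(h-c)$-set. Finally, $p-c_1\ge q$, so
$$\mathbb E\,g^H=\sum_j\binom\ell j\frac{(p-c_1)_j}{(h-c)_j}(g-1)^j\ge G_h(g-1).\qquad∎$$

### C.2 The second bound

Let $h=r-p\ge m$ and $N=M_{S^*}$. Form a design $S'$ from $C$, a uniform $h$-subset of $A$, and an independent uniform $p$-subset of $B$.

For $T\subseteq S\cup S^*$ with $|T|\le m$, call $(d,i,j)=(|T\cap C|,|T\cap A|,|T\cap B|)$ its *type*. Then
$$\Pr[T\subseteq S']=\lambda(i,j):=\frac{(h)_i}{(r)_i}\cdot\frac{(p)_j}{(r)_j}.$$
Let $\Lambda$ be the associated functional, and put
$$Z_s=\mathbb E\,E_s(M_{S'})=\sum_{|T|=s}V(T)\lambda(i,j).$$
Local optimality gives
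$$Z_m\le\Phi(M)^\ell Z_c. \tag{C.2}$$
Moreover $Z_s>0$ for all $s\le m$, as one sees by taking $T$ inside a basis contained in $S$.

**Comparison with the pencil.** We have $aM+bN=(a+b)M_C+aM_A+bM_B$. By (2.1),
$$\Lambda E_s(aM+bN)=\sum_{|T|=s}V(T)\,\Lambda\big((a+b)^da^ib^j\big).$$
Terms with $j>p$ vanish, both here and in $Z_s$. For $j\le p$ and $d+i+j\le m$, define
$$\phi(d,i,j)=\frac{\Lambda((a+b)^da^ib^j)}{\lambda(i,j)}=\sum_{s=0}^d\binom ds\frac{(h-i)_{d-s}}{(r-i)_{d-s}}\cdot\frac{(p-j)_s}{(r-j)_s}.$$

The two fractions are nonnegative, and are nonincreasing in $i$ and in $j$ respectively. So $\phi$ is nonincreasing in $i$ and $j$. It is also nonincreasing in $d$. Indeed, whenever $\lambda(i,j)>0$ and $i+j<m$,
$$\frac{\lambda(i+1,j)+\lambda(i,j+1)}{\lambda(i,j)}=\frac{h-i}{r-i}+\frac{p-j}{r-j}\le\frac hr+\frac pr=1,$$
and the numerator vanishes when $\lambda(i,j)=0$.

Now consider the measure proportional to $V(T)$ on all subsets of $S\cup S^*$. Its generating polynomial is proportional to $\det(I_m+\sum_iz_ix_ix_i^\top)$. This matrix has positive definite imaginary part when all $\operatorname{Im}z_i>0$, so the measure is strongly Rayleigh.

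Average it over the permutations of $A$ and of $B$. Then condition on avoiding a fixed $p$-subset of $A$ and a fixed $h$-subset of $B$. By Proposition 2.2(1), the resulting measure $\nu$ is strongly Rayleigh.

Under $\nu$, the probability of a type $(d,i,j)$ is proportional to the sum of $V(T)\lambda(i,j)$ over the sets $T$ of that type. Hence
$$\Lambda E_s(aM+bN)=Z_s\;\mathbb E_\nu\big[\phi\ \big|\ |T|=s\big].$$
Proposition 2.2(2) and the monotonicity of $\phi$ show that this conditional mean is nonincreasing in $s\le m$. Together with (C.2), this gives
$$\Lambda\det(aM+bN)\le\Phi(M)^\ell\,\Lambda E_c(aM+bN).$$

**Conclusion.** By Corollary 3.5, for some $c_0+c_1=c$,
$$\sum_j\binom\ell jg^j\,\frac{(p-c_1)_j}{(r-c_1)_j}\cdot\frac{(h-c_0)_{\ell-j}}{(r-c_0)_{\ell-j}}\le1.$$
Replacing both $c_0$ and $c_1$ by $c$ can only decrease the left side. Since $r-c=h+q$, $r\geq h$ and $c+j\le m$, we also have
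$$\frac{(h-c)_{\ell-j}}{(r-c)_{\ell-j}}=\frac1{\rho_h}\prod_{i=1}^j\frac{r-m+i}{h-m+i}\ge\frac1{\rho_h}\cdot\frac{(r-c)_j}{(h-c)_j}.$$
Substituting gives $G_h(g)\le\rho_h$. ∎

## D Proof of Theorem 3.2

Part 1 was proved in Section 4.1. Assume that $p>c$.

**Upper bound.** First let $q\le\ell$, and take $S,S^*,g$ as in Lemma 4.3. We have $\binom\ell j(q)_j=\binom qj(\ell)_j$, and $(\ell)_j\ge(\ell/e)^j$ for $j\le\ell$. Lemma 4.3(1) with $h=k$ gives
$$\Big(1+\frac{\ell(g-1)}{e(k-c)}\Big)^q\le\rho_k.$$
Use $y-1\le y\log y$ with $y=\rho_k^{1/q}$, together with $\log\rho_k\le p\ell/(k-m+1)$. This yields
$$g-1\le e\,\frac{k-c}{k-m+1}\,\tau\rho_k^{1/q}\le e\ell\tau\rho_k^{1/q}. \tag{D.1}$$
Now $\tau\le c+1$, and
$$\frac{\rho_k}R=\prod_{i=1}^q\frac{k+i}{k+i-\ell}\le\Big(\frac{m+1}{c+1}\Big)^q.$$
Hence $g\le1+e\ell(m+1)R^{1/q}\le3(m+1)^2R^{1/q}$.

For $p=m$ we have $q=\ell$, $\ell\tau=m$ and $\rho_k^{1/\ell}\le m+1$. So (D.1) gives $\gamma_m\le3(m+1)^2$. This covers $q>\ell$, because then $\gamma_p\le\gamma_m$ and $R\ge1$.

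**Lower bound.** If $q>\ell$, then $R^{1/q}\le R^{1/\ell}\le c+1$, and the bound follows from $\gamma_p\ge1$. So assume $q\le\ell$, that is, $p\le m$. Take the vectors $u_i$ from Lemma 4.2.

Let $1\le|D|\le m$ and $Y\succeq I_\ell-W_D$. The adjugate of $Y$ is positive semidefinite, and $I_\ell\preceq Y+W_D$. Therefore
$$\operatorname{tr}\operatorname{adj}Y\le\ell\det Y+\sum_{i\in D}u_i^\top(\operatorname{adj}Y)u_i\le2m\max_{i\in D}\det(Y+u_iu_i^\top).$$
For any $w$ with $\|w\|^2\le g$, it follows that
$$\det(Y+ww^\top)\le\det Y+g\operatorname{tr}\operatorname{adj}Y\le(1+2mg)\max_{i\in D}\det(Y+u_iu_i^\top).$$

In (4.2) we have $\|w_j\|^2\le g$, because $\ell\le k-c$. Apply the last inequality to one vector $w_j$ at a time. Each step replaces $w_j$ by some $u_i$, and so removes $i$ from $D$. After at most $q$ steps no $w_j$ is left and $|D|=c$. The determinant in (4.2) is thus at most $(1+2mg)^qe^\omega/R$.

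By Lemma 4.1, $\gamma_p\ge g$ whenever $g>0$ and $1+2mg<(Re^{-\omega})^{1/q}$. Since also $\gamma_p\ge1$,
$$(2m+1)\gamma_p\ge1+2m\gamma_p\ge(Re^{-\omega})^{1/q}.\qquad∎$$

## E Proof of Theorem 3.3

Put $\delta=(m/k)^{1/3}$, which we may assume is smaller than a suitable absolute constant. All implied constants below are absolute. Define
$$\Psi(x)=\frac k\ell\big(e^{\ell x/k}-1\big).$$
This function is increasing and convex, with $\Psi(0)=0$ and $\Psi(x)\ge x$. In particular, $s\Psi(x)\le\Psi(sx)$ for $s\ge1$, and the reverse holds for $0\le s\le1$. We must show that
$$\Psi\big((1-O(\delta))\tau\big)\le\gamma_p\le\Psi\big((1+O(\delta))\tau\big). \tag{E.1}$$

It suffices to treat $p\le p_0:=\lceil m/\delta\rceil$. Indeed, for $p\ge p_0$ we have $\tau=1+O(\delta)$. The upper bound for such $p$ follows from $\gamma_p\le\gamma_{p_0}$. The lower bound follows from $\gamma_p\ge1$ and $\Psi^{-1}(1)\ge1-\ell/(2k)$. From now on, $p\le p_0\le2\delta^2k$.

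### E.1 Lower bound

Let $\Xi$ be a $k\times\ell$ matrix of independent uniform signs. Apply Proposition 2.3 to $\Xi$ with $s=2$. Apply it also to each $p$-row submatrix, with $s^2=p\log(ek/p)+2$. The total failure probability is at most $2e^{-4}+2e^{-2}<1$.

So there is a realization whose singular values all equal $(1+O(\delta))\sqrt k$, and for which
$$\|\Xi_D\|^2=O\big(\ell+p\log(ek/p)\big)=O(\delta k)\qquad(|D|\le p).$$
Let the $u_i^\top$ be the rows of $\Xi(\Xi^\top\Xi)^{-1/2}$. For some $\eta=O(\delta)$ with $0<\eta<1/3$, they satisfy
$$\|u_i\|^2\ge(1-\eta)\ell/k,\qquad\|W_D\|\le\eta\quad(|D|\le p).$$

Let $|D|=c+j$ with $1\le j\le q$. Let $Y$ be a sum of $j$ matrices $ww^\top$ with $\|w\|^2\le x$. By the concavity of $\log\det$ and the inequality $y/(1+y)\le\log(1+y)$,
$$\begin{aligned}
\log\det(I_\ell+Y-W_D)&\le\log\det(I_\ell+Y)-\operatorname{tr}W_D+\operatorname{tr}\big(W_DY(I_\ell+Y)^{-1}\big)\\
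&\le(1+\eta)\log\det(I_\ell+Y)-\operatorname{tr}W_D\\
&\le(1+\eta)\,j\log(1+x)-(1-\eta)(c+j)\ell/k .
\end{aligned}$$
The last step uses $\operatorname{rank}Y\le j$ and $\operatorname{tr}Y\le jx$.

Choose $x$ so that $\log(1+x)=(1-3\eta)\tau\ell/k$. Since $j\tau\le c+j$, the last line is negative. Lemma 4.1 then gives
$$\gamma_p\ge\frac{k-c}\ell\,x=(1-c/k)\,\Psi\big((1-3\eta)\tau\big)\ge\Psi\big((1-O(\delta))\tau\big).$$

### E.2 Upper bound

**Lemma E.1.** *Let $h\ge m$, $h'>m+2p$ and $x\ge0$. If $G_h(x)\le\rho_{h'}$, then*
$$x\le\frac h\ell\Big[\exp\Big(\frac{\tau\ell}{h'-m-2p}\Big)-1\Big].$$

*Proof.* Put $y=x/h$, $\sigma=p/(h'-m)<1/2$ and $z=\sigma\ell/q$. Define $Q_{i,j}=\sum_s\binom is(j)_sy^s$, which is symmetric and nondecreasing in $i$ and $j$. Then
$$Q_{q,\ell}\le G_h(x)\le\rho_{h'}\le(1+\sigma)^\ell\le e^{qz}.$$
We claim that
$$(1-2\sigma)\ell y\le e^z-1. \tag{E.2}$$

If $z>1$, then $q<\sigma\ell$. So $Q_{q,\ell}\ge(1+(1-\sigma)\ell y)^q$, and (E.2) follows.

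Now let $z\le1$. We have the recurrence $Q_{i,j}=Q_{i-1,j}+jyQ_{i-1,j-1}$. Its symmetric counterpart gives $Q_{i-1,\ell}\le(1+qy)Q_{i-1,\ell-1}$ for $1\le i\le q$. Combining the two,
$$Q_{q,\ell}\ge\Big(1+\frac{\ell y}{1+qy}\Big)^q,\qquad\text{so}\qquad\frac{\ell y}{1+qy}\le e^z-1\le2z.$$
Multiplying by $q/\ell$ shows that $qy/(1+qy)\le2\sigma$. Hence $1/(1+qy)\ge1-2\sigma$, and (E.2) follows again.

By convexity, $(e^z-1)/(1-2\sigma)\le e^{z/(1-2\sigma)}-1$. Since $z/(1-2\sigma)=\tau\ell/(h'-m-2p)$, this proves the lemma. ∎

Take $S,S^*,g,r$ as in Lemma 4.3, and put
$$\theta=\frac{\max(r,m)}k\le1,\qquad\tau'=\tau\Big(1-\frac{m+3p}{\delta k}\Big)^{-1}=(1+O(\delta))\tau .$$
Note that $\Psi(\tau')\ge\tau'\ge1$. Lemma 4.3(1) and Lemma E.1 give
$$g\le1+\theta\,\Psi(\tau'). \tag{E.3}$$
If $\theta\le\delta$, then $g\le(1+\delta)\Psi(\tau')\le\Psi((1+\delta)\tau')$, as required.

Suppose that $\theta>\delta$. Then $r=\theta k>m+3p$, so Lemma 4.3(2) and Lemma E.1 give
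$$g\le\frac r\ell\Big[\exp\Big(\frac{\tau\ell}{r-m-3p}\Big)-1\Big]\le\tau'\,\psi(u/\theta), \tag{E.4}$$
where $u=\ell\tau'/k$ and $\psi(u)=(e^u-1)/u=\int_0^1e^{su}\,ds$.

We may assume that $g>\Psi(\tau')$, since otherwise we are done. Then (E.3) forces $(1-\theta)\Psi(\tau')<1$, and so
$$(1-\theta)u\le(1-\theta)\Psi(\tau')\,\ell/k<\delta^3 .$$
Because $\theta>\delta$, it follows that $u/\theta\le u+\delta^2$. By (E.4) and the integral formula for $\psi$,
$$g\le e^{\delta^2}\tau'\psi(u)=e^{\delta^2}\Psi(\tau')\le\Psi\big(e^{\delta^2}\tau'\big).$$
This proves the upper bound in (E.1), and with it Theorem 3.3. ∎
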